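\documentclass{article}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The flow network method and the balance of wins and losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The flow network method compares two teams of a competition through the maximum flow values between them. Its outcome is known to be a complete and quasi-transitive relation. We strengthen that theorem by proving that, for every network and every $k$, any $k$ teams which the method can place on top won at least as many matches against the remaining teams as they lost. For arbitrary networks on $n$ vertices this was known for $k=1$ and $k=n-1$, by a theorem of Lov\'asz (1973). It follows that surplus wins can be paired off with surplus losses so that, in each pair, the first team is strictly better than the second. We also show that these inequalities generate all the homogeneous linear constraints which the outcome imposes on the win-loss differences, and we determine exactly which differences can occur together with a given transitive outcome.
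\end{abstract}
\vspace{4mm}

\noindent \textbf{Keywords:} Network, maximum flow, minimum cut, quasi-transitive relation, net outdegree, flow symmetry, ranking problem.

\section{Introduction}

Many sport seasons end with play-offs, to which only a fixed number of teams are admitted. Whatever method is used to select them, the supporters of the excluded teams will look at the matches played between the two groups. If the excluded teams won most of those matches, the selection is hard to defend. After a round robin that cannot happen, provided that teams are ranked by their wins. When the schedule is irregular, however, one often prefers a method which looks beyond the number of wins, and it is no longer clear that the objection can be avoided.

\vspace{3mm}

We study this question for the {\it flow network method}, due to Gvozdik (1987) and Belkin and Gvozdik (1989) and analysed in depth by Bubboloni and Gori (2018). Given a competition without ties, let $\varphi_{xy}$ be the largest number of chains of victories leading from team $x$ to team $y$ which can be formed without using a match twice. That is the maximum flow value from $x$ to $y$ in the network of the results. The method declares $x$ at least as good as $y$ when $\varphi_{xy}\ge\varphi_{yx}$, and the resulting relation is called the flow relation. Consider, for instance, the competition\footnote{In each row, the number next to a team counts its wins against the other team of the row. Pairs which are not listed did not meet.}
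\begin{equation}\label{table}
\begin{array}{|c||c|c||c|}
\hline
\textsc{a} & 4 & 1 &\textsc{b}\\
\hline
\textsc{b} & 2 & 1 &\textsc{c}\\
\hline
\textsc{c} & 4 & 1 &\textsc{d}\\
\hline
\end{array}
\end{equation}
Its flow relation ranks the teams in the order $\textsc{a},\textsc{b},\textsc{c},\textsc{d}$. Their net outdegrees, that is, their wins minus their losses, are $3,-2,2,-3$. Thus a team with a losing record is ranked above a team with a winning record. Nevertheless, the net outdegrees of the first one, two and three teams add up to $3$, $1$ and $3$, so that each top group won more matches against the other teams than it lost.

The fundamental theorem about the method says that the flow relation is always complete and quasi-transitive (Belkin and Gvozdik, 1989, Lemma 2; Bubboloni and Gori, 2018, Theorem 3). Since every such relation occurs (Bubboloni and Gori, 2018, Proposition 6), a stronger theorem for all networks has to tie the relation to the results which produced it. Our main result is of that kind. Call a set $W$ of teams a {\it maximum set} if each of its members is at least as good as each team outside it, and let $\delta(W)$ be the sum of the net outdegrees of its members. We prove that, for every network and every nonempty proper maximum set $W$,
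\begin{equation}\label{intro-main}
\delta(W)\ \ge\ \min\{\varphi_{xy}-\varphi_{yx}: x\in W,\ y\notin W\}\ \ge\ 0
\end{equation}
(Theorem \ref{main}). The example \eqref{table} shows that the first inequality can be an equality. As a consequence, the net outdegrees of any competition are also those of a competition without cycles, in which every match is won by a team that is strictly better in the original flow relation (Theorem \ref{model}).

The result is sharp in two senses. For every complete and quasi-transitive relation $R$, the conditions that the net outdegrees have sum zero and that $\delta(W)\ge0$ on the maximum sets imply every homogeneous linear inequality valid for the net outdegrees of the networks with flow relation $R$ (Theorem \ref{cone}). When $R$ is transitive, \eqref{intro-main} leads to an exact description of those net outdegrees (Theorem \ref{orders}).

\vspace{3mm}

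The closest earlier result is due to Lov\'asz (1973, Theorem 1), and appears in the present setting as Proposition 13 of Bubboloni and Gori (2018). It says that a team with more wins than losses is strictly better than some team, and dually. That is the inequality $\delta(W)\ge 0$ when $W$ or its complement is a single team. Lov\'asz deduced Kotzig's conjecture: if $\varphi_{xy}=\varphi_{yx}$ for all pairs, then all net outdegrees vanish. Hartmann and Schneider (1993) extended the latter statement to algebraic flows. Theorem \ref{main} removes the restriction on the size of $W$, and it yields a version of Kotzig's conjecture for a single cut (Corollary \ref{local}).

Other links between flows and net outdegrees are known for special networks. The flow relation agrees with counting wins on balanced networks, where all pairs meet equally often, and on some further classes (Bubboloni and Gori, 2018, Section 6.1). Bubboloni and Moretti (2026), working with networks of coalitions, show that $\sum_y(\varphi_{xy}-\varphi_{yx})$ is proportional to the net outdegree of $x$ in the balanced case, but not in general. The case of \eqref{intro-main} in which all the values $\varphi_{yx}$ involved equal the arc-connectivity of the network can be treated by the techniques behind Frank's (1982) theorem on path reversals. We have not found the general inequality in the literature. It cannot be derived from the Gomory-Hu condition alone, which is the source of quasi-transitivity, because it fails for the Schulze network method (Section \ref{schulze-sec}).

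The difficulty is that neither $W$ nor its complement need be a minimum cut for any pair. We select some minimum cuts directed from teams outside $W$ to teams inside it, and we transform them into cuts which separate the same pairs in the opposite direction, while increasing the total capacity by at most $\delta(W)$. The selection uses the uncrossing of minimum cuts, which goes back to Gomory and Hu (1961). The transformation is written as a map between families of sets, following the usual correspondence between cuts and hypercube distances (Deza and Laurent, 1997). The new ingredient is a way of gluing two such maps (Proposition \ref{glue}).

After fixing the notation in Section \ref{networks}, we develop the gluing in Section \ref{schemes} and apply it to networks in Section \ref{certificates}. The main theorem is proved in Section \ref{properties} and its converses in Section \ref{converse}.

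\section{Networks and relations}\label{networks}

We mostly keep the notation of Bubboloni and Gori (2018). Throughout, $V$ is a set of $n\ge2$ vertices and $A=\{(x,y)\in V^2:x\ne y\}$. A {\it network} is a triple $N=(V,A,c)$ with $c:A\to\mathbb{N}_0$, and $\mathcal{N}$ is the set of networks. We read $c(x,y)$ as the number of wins of $x$ over $y$. For $X\subseteq V$ and $d:V\to\mathbb{R}$, we set $X^c=V\setminus X$ and
\[
c(X)=\sum_{u\in X,\,v\in X^c}c(u,v),\qquad d(X)=\sum_{v\in X}d(v).
\]
The {\it net outdegree} of $x$ is $\delta(x)=\sum_{y\neq x}(c(x,y)-c(y,x))$. Thus $\delta(X)=c(X)-c(X^c)$ and $\delta(V)=0$. We add the superscript $N$ to a symbol when the network has to be specified.

A {\it cut} from $x$ to $y$ is a set $X\subseteq V$ with $x\in X$ and $y\notin X$. By the Maxflow-Mincut Theorem, $\varphi_{xy}$ is the least capacity $c(X)$ of such a cut. A cut attaining it is a {\it minimum cut for} $(x,y)$. We will often use the submodular inequality
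\begin{equation}\label{submodular}
c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y).
\end{equation}
We say that $X$ {\it splits} a set $K$ if both $K\cap X$ and $K\setminus X$ are nonempty.

Given a relation $R$ on $V$, we write $x\succeq_R y$ if $(x,y)\in R$, and $x\succ_R y$ if moreover $(y,x)\notin R$. The relation is {\it quasi-transitive} if $\succ_R$ is transitive. We denote by $\mathbf{T}$ the set of complete and quasi-transitive relations, and by $\mathbf{O}$ the set of complete and transitive ones. A {\it maximum set} for $R$ is a set $W\subseteq V$ such that $x\succeq_R y$ for all $x\in W$ and $y\in W^c$. The {\it flow relation} of $N$ is
\[
\mathfrak{F}(N)=\{(x,y)\in A:\varphi_{xy}\ge\varphi_{yx}\}\cup\{(x,x):x\in V\},
\]
and we write $\succ_N$ for its strict part. The family of its maximum sets of size $k$ is denoted by $\mathfrak{F}_k(N)$.

Let $U\subseteq V$. A {\it $U$-cut} is a minimum cut $X$ for some pair of distinct vertices of $U$ such that no proper subset $X'$ of $X$ satisfies both $X'\cap U=X\cap U$ and $c(X')=c(X)$. Clearly, every minimum cut for a pair in $U$ contains a $U$-cut having the same intersection with $U$ and the same capacity.

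\begin{lemma}\label{nested}
Let $X$ and $Y$ be $U$-cuts with $X\cap U\subseteq Y$. Then $X\subseteq Y$.
\end{lemma}

\begin{proof}
The sets $X\cap Y$ and $X\cup Y$ meet $U$ in $X\cap U$ and $Y\cap U$, respectively. As $X$ and $Y$ are minimum cuts for pairs in $U$, we get $c(X\cap Y)\ge c(X)$ and $c(X\cup Y)\ge c(Y)$. By \eqref{submodular}, both are equalities. The definition of $U$-cut now gives $X\cap Y=X$.
\end{proof}

\section{Building schemes}\label{schemes}

This section involves only finite sets. In the application, $P$ will index a family of cuts and a vertex will be represented by the set $\alpha\subseteq P$ of the cuts containing it. Then $h(\alpha)$ will tell whether the vertex lies outside $W$, and $G(\alpha)$ will list the transformed cuts containing it. The map $M$ and the bases defined below are auxiliary objects which make gluing possible.

For finite sets $B$ and $C$, write $B\lhd C$ if $B\subseteq C$ and $|C\setminus B|=1$, and $B\unlhd C$ if $B\lhd C$ or $B=C$. Write $B+e$ for $B\cup\{e\}$. Given $i,j\in\{0,1\}$, write $(i,B)\leadsto(j,C)$ if
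\[
i=j\ \mbox{ and }\ B\unlhd C,\qquad\mbox{or}\qquad i<j\ \mbox{ and }\ C\unlhd B.
\]

Let $P$ be a finite set. A nonempty family $\Omega\subseteq 2^P$ is {\it well-graded}\footnote{The term is taken from Doignon and Falmagne (1997).} if any $\alpha,\beta\in\Omega$ are joined by a {\it geodesic}, that is, a sequence $\alpha=\gamma_0,\dots,\gamma_m=\beta$ in $\Omega$ whose consecutive terms differ by one element and for which $m=|\alpha\setminus\beta|+|\beta\setminus\alpha|$. Every term of a geodesic lies between $\alpha\cap\beta$ and $\alpha\cup\beta$. A {\it step} is a pair $\alpha\lhd\alpha'$ of members of $\Omega$, called its lower and upper end.

A {\it scheme} $\Sigma=(P,Q,\Omega,h,G,M)$ consists of finite sets $P\subseteq Q$, a well-graded family $\Omega\subseteq2^P$ and maps $h:\Omega\to\{0,1\}$ and $G,M:\Omega\to2^Q$ such that:
\begin{itemize}
\item[(S1)] $(h(\alpha),G(\alpha))\leadsto(h(\alpha'),G(\alpha'))$ for every step $\alpha\lhd\alpha'$;
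\item[(S2)] $M(\alpha)\unlhd M(\alpha')$ for every step $\alpha\lhd\alpha'$;
\item[(S3)] $M(\alpha)\lhd G(\alpha)$ if $h(\alpha)=0$, and $G(\alpha)\lhd M(\alpha)$ if $h(\alpha)=1$.
\end{itemize}
Note that (S3) implies, for every $\alpha\in\Omega$,
\begin{equation}\label{switch}
(h(\alpha),G(\alpha))\leadsto(1,M(\alpha)).
\end{equation}

A {\it base of type $\tau\in\{0,1\}$} is a set $D\subseteq\Omega$ on which $h=\tau$ and such that every step $\alpha\lhd\alpha'$ with exactly one end in $D$ satisfies
\[
\alpha\in D\ \mbox{ and }\ M(\alpha')=G(\alpha)\quad\mbox{if }\tau=0,\qquad\quad
\alpha'\in D\ \mbox{ and }\ M(\alpha)=G(\alpha')\quad\mbox{if }\tau=1.
\]
Following a geodesic, one sees that a base of type $0$ containing $\lambda$ contains every member of $\Omega$ included in $\lambda$. Likewise, a base of type $1$ containing $\lambda$ contains every member of $\Omega$ which includes $\lambda$.

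The {\it dual} of $\Sigma$ has the same $P$ and $Q$ and the family $\{P\setminus\alpha:\alpha\in\Omega\}$. Its three maps send $P\setminus\alpha$ to $1-h(\alpha)$, $Q\setminus G(\alpha)$ and $Q\setminus M(\alpha)$. Since complementation reverses $\lhd$, the dual is a scheme, and bases of $\Sigma$ correspond to bases of the dual of the opposite type.

\begin{lemma}\label{lipschitz}
In every scheme, $|G(\alpha)\setminus G(\beta)|\le|\alpha\setminus\beta|-h(\alpha)+h(\beta)$ for all $\alpha,\beta\in\Omega$.
\end{lemma}

\begin{proof}
For a step $\alpha\lhd\alpha'$, let $\eta=h(\alpha')-h(\alpha)$. By (S1), we have $|G(\alpha)\setminus G(\alpha')|\le\eta$ and $|G(\alpha')\setminus G(\alpha)|\le1-\eta$. Thus the inequality holds for the ends of a step, taken in either order. Along a geodesic its left side is subadditive and its right side is additive.
\end{proof}

The next proposition is the core of the paper. When $P_1$ and $P_2$ are disjoint, we identify a pair $(\alpha,\beta)\in2^{P_1}\times2^{P_2}$ with the set $\alpha\cup\beta$.

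\begin{proposition}\label{glue}
For $i\in\{1,2\}$, let $\Sigma_i=(P_i,Q_i,\Omega_i,h_i,G_i,M_i)$ be a scheme and let $D_i$ be a base of it. Assume that $Q_1\cap Q_2=\varnothing$, and let $\lambda_1\in\Omega_1$ and $\lambda_2\in D_2$ satisfy $h_1(\lambda_1)=h_2(\lambda_2)$. Then there is a scheme $(P,Q,\Omega,h,G,M)$, with $P=P_1\cup P_2$ and $\Omega\subseteq\Omega_1\times\Omega_2$, such that:
\begin{itemize}
\item[(i)] $\Omega$ contains every $(\alpha,\beta)\in\Omega_1\times\Omega_2$ satisfying
\begin{equation}\label{domain}
(\alpha\supseteq\lambda_1\ \mbox{ or }\ \beta\subseteq\lambda_2)\quad\mbox{and}\quad(\alpha\subseteq\lambda_1\ \mbox{ or }\ \beta\supseteq\lambda_2);
\end{equation}
\item[(ii)] for all $\alpha\in\Omega_1$ and $\beta\in\Omega_2$, we have $h(\alpha,\lambda_2)=h_1(\alpha)$ and $h(\lambda_1,\beta)=h_2(\beta)$; moreover, if $\alpha=\lambda_1$ or $\beta=\lambda_2$, then $G(\alpha,\beta)\cap P=(G_1(\alpha)\cup G_2(\beta))\cap P$;
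\item[(iii)] every $(\alpha,\beta)\in\Omega$ with $\alpha\in D_1$ and $\beta\in D_2$ lies in a base;
\item[(iv)] if $\lambda_1\in D_1$, then every $(\alpha,\beta)\in\Omega$ with $\alpha\notin D_1$ and $\beta\notin D_2$ lies in a base.
\end{itemize}
\end{proposition}

\begin{proof}
The statement is invariant under duality, so we assume $h_1(\lambda_1)=h_2(\lambda_2)=0$. Then $D_2$ has type $0$.

\smallskip
{\it Preparation.} If $\lambda_1\in D_1$, then $D_1$ has type $0$ and we modify $\Sigma_1$. We add a new element $r$ to $Q_1$ and replace $G_1$ and $M_1$ by
\[
G_1'(\alpha)=G_1(\alpha)+r,\qquad
M_1'(\alpha)=\begin{cases}G_1(\alpha)&\mbox{if }\alpha\in D_1,\\ M_1(\alpha)+r&\mbox{if }\alpha\notin D_1.\end{cases}
\]
Conditions (S1) and (S3) clearly persist. So does (S2) for steps outside $D_1$ and, by (S1), for steps inside $D_1$. For a step $\alpha\lhd\alpha'$ leaving $D_1$, we have $M_1'(\alpha')=M_1'(\alpha)+r=G_1'(\alpha)$. Hence we still have a scheme with base $D_1$, and the change is irrelevant to (i)--(iv). If $\lambda_1\notin D_1$, we leave $\Sigma_1$ as it is.

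In both cases, let $e$ be the unique element of $G_1(\lambda_1)\setminus M_1(\lambda_1)$. The modification ensures that
\begin{equation}\label{normal}
\lambda_1\in D_1\quad\Longrightarrow\quad D_1=\{\alpha\in\Omega_1:e\notin M_1(\alpha)\}.
\end{equation}

\smallskip
{\it Construction.} Let
\[
\Omega=\{(\alpha,\beta)\in\Omega_1\times\Omega_2:\alpha\supseteq\lambda_1\mbox{ or }\beta\subseteq\lambda_2\},
\]
so that (i) holds. This family is well-graded. Indeed, if two of its members satisfy the same one of the two inclusions, then so do all the terms of a geodesic joining them in $\Omega_1\times\Omega_2$. Otherwise they are $(\alpha,\beta)$ and $(\alpha',\beta')$ with $\beta\subseteq\lambda_2$ and $\alpha'\supseteq\lambda_1$, and we first move from $\alpha$ to $\alpha'$ and then from $\beta$ to $\beta'$.

Let $s$ be a new element and $Q=(Q_1\cup Q_2)+s$. We divide $\Omega$ into four regions and define the maps by the following table, where $h_1,G_1,M_1$ are evaluated at $\alpha$ and $h_2,G_2,M_2$ at $\beta$.
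\[
\begin{array}{|c|l|c|c|c|}
\hline
&\mbox{region}&h&G&M\\
\hline
\mathrm{I}&\beta\in D_2&h_1&G_1\cup G_2&M_1\cup G_2\\
\mathrm{II}&\beta\notin D_2,\ e\notin M_1,\ h_1=0&h_2&G_1\cup G_2&(M_1+e)\cup M_2\\
\mathrm{III}&\beta\notin D_2,\ e\notin M_1,\ h_1=1&1&(G_1+e)\cup M_2&(M_1+e)\cup M_2\\
\mathrm{IV}&\beta\notin D_2,\ e\in M_1&1&M_1\cup M_2&(M_1+s)\cup M_2\\
\hline
\end{array}
\]
If $\beta\notin D_2$, then $\beta\not\subseteq\lambda_2$. Hence $\alpha\supseteq\lambda_1$ outside region I. In region II, Lemma \ref{lipschitz} then gives $G_1(\lambda_1)\subseteq G_1(\alpha)$, so that $e\in G_1(\alpha)$. By (S3), it follows that
\begin{equation}\label{regionII}
M_1(\alpha)+e=G_1(\alpha)\qquad\mbox{in region II}.
\end{equation}
Condition (S3) can now be read off the table. So can (ii), because $(\alpha,\lambda_2)$ lies in region I, while $(\lambda_1,\beta)$ lies either in region II or in region I with $h_2(\beta)=0=h_1(\lambda_1)$. We next check (S1) and (S2).

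\smallskip
{\it Steps $(\alpha,\beta)\lhd(\alpha,\beta')$.} If $\beta,\beta'\in D_2$, then $G_2(\beta)\unlhd G_2(\beta')$, which gives both conditions. If $\beta,\beta'\notin D_2$, the two ends lie in the same region, and both conditions follow from (S1) and (S2) for $\Sigma_2$. In the remaining case, we have $\beta\in D_2$, $\beta'\notin D_2$ and $M_2(\beta')=G_2(\beta)$. Then $M$ gains just $e$ or just $s$, so (S2) holds. As for (S1), we look at the region of the upper end.
\begin{itemize}
\item In region II, we have $h_1(\alpha)=0=h_2(\beta)$, and $(h,G)$ changes as $(h_2,G_2)$ does.
\item In region III, $h=1$ at both ends and $G$ gains just $e$.
\item In region IV, the part of $G$ in $Q_2$ is unchanged, and \eqref{switch} for $\Sigma_1$ applies.
\end{itemize}

{\it Steps $(\alpha,\beta)\lhd(\alpha',\beta)$.} If the two ends lie in the same region, both conditions follow from (S1) and (S2) for $\Sigma_1$. Otherwise $\beta\notin D_2$ and, since $h_1$ and $M_1$ do not decrease along a step, there are three possibilities.
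\begin{itemize}
\item From II to III. Here $M$ changes as $M_1$ does. We have $G_1(\alpha')\unlhd G_1(\alpha)$ and $e\in G_1(\alpha)$, while $e\notin G_1(\alpha')$ because $G_1(\alpha')\subseteq M_1(\alpha')$. Thus $G_1(\alpha')+e=G_1(\alpha)$. The part of $G$ in $Q_1$ is therefore unchanged, and \eqref{switch} for $\Sigma_2$ gives (S1).
\item From II to IV. By (S2), we have $M_1(\alpha')=M_1(\alpha)+e$, so $M$ gains just $s$. By \eqref{regionII}, the part of $G$ in $Q_1$ is unchanged, and \eqref{switch} for $\Sigma_2$ gives (S1).
\item From III to IV. Again $M_1(\alpha')=M_1(\alpha)+e$ and $M$ gains just $s$. Moreover, $h=1$ at both ends and $G_1(\alpha)+e\lhd M_1(\alpha')$.
\end{itemize}
We have thus built a scheme.

\smallskip
{\it Bases.} Region IV is a base of type $1$. Indeed, $h=1$ on it, and a step whose lower end lies in it also has its upper end in it. A step entering it from region I satisfies $G_2(\beta)=M_2(\beta')$, and a step entering it from region II or III satisfies $M_1(\alpha)+e=M_1(\alpha')$. In each case, $M$ at the lower end equals $G$ at the upper end. Together with \eqref{normal}, this proves (iv).

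To prove (iii), assume first that $D_1$ has type $0$. We show that $D=\Omega\cap(D_1\times D_2)$ is a base of type $0$. Surely $h=0$ on $D$, and a step with exactly one end in $D$ has its lower end $(\alpha,\beta)$ in $D$. If the step changes $\alpha$, it stays in region I and the required equality comes from $\Sigma_1$. If its upper end is $(\alpha,\beta')$, then $\beta'\notin D_2$, so $\alpha\supseteq\lambda_1$ and hence $\lambda_1\in D_1$. By \eqref{normal}, the upper end lies in region II, and \eqref{regionII} gives $M(\alpha,\beta')=G_1(\alpha)\cup M_2(\beta')=G(\alpha,\beta)$.

Assume next that $D_1$ has type $1$. We show that the union $D$ of region IV and $\Omega\cap(D_1\times\Omega_2)$ is a base of type $1$. By the table, $h=1$ on $D$, and a step with exactly one end in $D$ has its upper end in $D$. We have already treated the case where that end lies in region IV. Otherwise the step is $(\alpha,\beta)\lhd(\alpha',\beta)$ with $\alpha\notin D_1$ and $\alpha'\in D_1$, so that $M_1(\alpha)=G_1(\alpha')$. Either both ends lie in region I, or the lower one lies in region II or III and the upper one in region III. In each case, the table gives $M(\alpha,\beta)=G(\alpha',\beta)$.
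\end{proof}

\section{Certificates}\label{certificates}

In this section we fix a set $W\subseteq V$ and denote by $\chi$ the indicator function of $W^c$. An {\it upward pair} in $U\subseteq V$ is a pair $(x,y)$ with $x\in U\setminus W$ and $y\in U\cap W$. We call $U$ {\it mixed} if there is an upward pair in $U$. We call $U$ {\it regular} in a network $N$ if $\varphi_{xy}\le\varphi_{yx}$ for every upward pair $(x,y)$ in $U$. Thus $V$ is regular exactly when $W$ is a maximum set for $\mathfrak{F}(N)$.

A {\it $U$-certificate} in $N$ consists of a scheme $(P,Q,\Omega,h,G,M)$ and, for every $p\in P$, of an upward pair $(x_p,y_p)$ in $U$ and a set $X_p\subseteq V$. Setting $F(v)=\{p\in P:v\in X_p\}$, we require that:
\begin{itemize}
\item[(C1)] for every $p\in P$, $X_p$ is a minimum cut for $(x_p,y_p)$ and a $U$-cut;
\item[(C2)] for every $v\in V$, $F(v)\in\Omega$;
\item[(C3)] for every $p\in P$, $p\in G(F(y_p))\setminus G(F(x_p))$.
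\end{itemize}
The certificate {\it gives $v$ the type} $h(F(v))$. It is {\it correct} on a set $K$ if it gives each $v\in K$ the type $\chi(v)$. It {\it respects} $K$ if no $X_p$ splits $K$, that is, if $F$ is constant on $K$. It is {\it rooted} at $\rho\in V$ if $F(\rho)$ lies in a base.

\begin{example}\label{elementary}{\rm
(a) Let $P=\varnothing$, $Q=\{r\}$, $\Omega=\{\varnothing\}$, $h(\varnothing)=0$, $G(\varnothing)=\{r\}$ and $M(\varnothing)=\varnothing$. Then $\Omega$ is a base. This scheme and its dual provide, for each $\tau\in\{0,1\}$, a $U$-certificate without cuts which is rooted at every vertex and gives every vertex the type $\tau$.

(b) Let $X$ be a $U$-cut which is a minimum cut for an upward pair in $U$. Let $P=\{p\}$, $Q=\{p,r\}$, $\Omega=\{\varnothing,P\}$ and
\[
h(\varnothing)=0,\quad h(P)=1,\quad G(\varnothing)=M(P)=\{p,r\},\quad G(P)=\{r\},\quad M(\varnothing)=\{p\}.
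\]
This is a scheme with base $\{\varnothing\}$, and its dual has the base $\{P\}$. With $X_p=X$, each of the two is a $U$-certificate giving the type $1$ on $X$ and the type $0$ on $X^c$. For every $\rho\in V$, one of them is rooted at $\rho$.}
\end{example}

Our aim is to find a correct certificate for every regular set. We obtain it from these examples by repeated use of the next lemma.

\begin{lemma}\label{combine}
Let $U$ be the disjoint union of two nonempty sets $U_1$ and $U_2$. Assume that, for every $\rho\in V$ and $\tau\in\{0,1\}$, there are in $N$:
\begin{itemize}
\item[(a)] a $U$-certificate rooted at $\rho$ which is correct on $U_1$ and respects $U_2$;
\item[(b)] a $U$-certificate rooted at $\rho$ which is correct on $U_2$, respects $U_1$ and gives the vertices of $U_1$ the type $\tau$.
\end{itemize}
Then, for every $\rho\in V$, there is a $U$-certificate in $N$ rooted at $\rho$ and correct on $U$.
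\end{lemma}

\begin{proof}
Fix $u_1\in U_1$ and $u_2\in U_2$. Consider any certificate as in (a) and any certificate as in (b), possibly with different roots. Mark their data by the indices $1$ and $2$, rename elements so that $Q_1\cap Q_2=\varnothing$, and set $\lambda_1=F_1(u_2)$ and $\lambda_2=F_2(u_1)$.

We first show that $(F_1(v),F_2(v))$ satisfies \eqref{domain} for every $v\in V$. Suppose that $p\in\lambda_1\setminus F_1(v)$ and $q\in F_2(v)\setminus\lambda_2$. Since $X_p$ does not split $U_2$ and $X_q$ does not split $U_1$, we have $X_q\cap U\subseteq U_2\subseteq X_p$. Lemma \ref{nested} gives $X_q\subseteq X_p$, against $v\in X_q\setminus X_p$. This proves the first half of \eqref{domain}, and the second follows by exchanging the indices.

Suppose now that Proposition \ref{glue} applies to the two schemes, taken in either order, at $\lambda_1$ and $\lambda_2$. Then the resulting scheme, with the pairs and the cuts of both certificates, is a $U$-certificate correct on $U$. Indeed, (C1) is inherited and (C2) follows from Proposition \ref{glue}\,(i). Moreover, $F_2=\lambda_2$ on $U_1$ and $F_1=\lambda_1$ on $U_2$, so that (C3) and correctness follow from Proposition \ref{glue}\,(ii).

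It remains to choose the two certificates so that the result is rooted at a given $\rho$. Take:
\begin{itemize}
\item $\mathcal{C}_1$ as in (a), rooted at $u_2$, and let $\tau$ be the type it gives to $u_2$;
\item $\mathcal{C}_1'$ as in (a), rooted at $\rho$, and let $\tau'$ be the type it gives to $u_2$;
\item $\mathcal{C}_2$ as in (b), rooted at $u_1$ and giving $u_1$ the type $\tau'$;
\item $\mathcal{C}_2'$ as in (b), rooted at $\rho$ and giving $u_1$ the type $\tau$.
\end{itemize}
Equip each of them with a base witnessing that it is so rooted. Let $F_i$, $\lambda_i$ and the base $D_i$ refer to $\mathcal{C}_i$. Then $\lambda_i\in D_i$, and the types of $D_1$ and $D_2$ are $\tau$ and $\tau'$.

If $F_2(\rho)\in D_2$, apply Proposition \ref{glue} to $\mathcal{C}_1'$ and $\mathcal{C}_2$, in this order. If $F_1(\rho)\in D_1$, apply it to $\mathcal{C}_2'$ and $\mathcal{C}_1$, in this order. In both cases the result is rooted at $\rho$, by Proposition \ref{glue}\,(iii).

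Assume finally that $F_1(\rho)\notin D_1$ and $F_2(\rho)\notin D_2$. If $(\tau,\tau')=(0,1)$, then $F_1(\rho)\not\subseteq\lambda_1$ and $F_2(\rho)\not\supseteq\lambda_2$. If $(\tau,\tau')=(1,0)$, then $F_1(\rho)\not\supseteq\lambda_1$ and $F_2(\rho)\not\subseteq\lambda_2$. Both contradict \eqref{domain}. Hence $\tau=\tau'$, and we may apply Proposition \ref{glue} to $\mathcal{C}_1$ and $\mathcal{C}_2$. By its part (iv), the result is rooted at $\rho$.
\end{proof}

The following lemma supplies the partition of $U$. It is here that regularity is needed.

\begin{lemma}\label{partition}
Let $U$ be mixed and regular in $N$. Then $U$ is the disjoint union of two nonempty sets $U_1$ and $U_2$ such that every upward pair in $U_1$ has a minimum cut which does not split $U_2$, and one of the following conditions holds:
\begin{itemize}
\item[(A)] $U_1$ is mixed, and every upward pair in $U$ which is not in $U_1$ has a minimum cut which does not split $U_1$;
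\item[(B)] some upward pair in $U$ has a minimum cut $X$ such that either $U\cap X=U_2\subseteq W^c$ or $U\setminus X=U_2\subseteq W$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ be the least capacity of a set which splits $U$. Call $X$ {\it tight} if it splits $U$ and $c(X)=t$, and call $U\cap X$ and $U\setminus X$ its {\it sides}. A tight set is a minimum cut for every pair in $U$ for which it is a cut. If $(x,y)$ is an upward pair in $U$ and a tight set splits $\{x,y\}$, then $\min\{\varphi_{xy},\varphi_{yx}\}=t$, and regularity gives $\varphi_{xy}=t$. Thus, for every upward pair $(x,y)$ in $U$,
\begin{equation}\label{tight}
\mbox{if a tight set splits $\{x,y\}$, then every minimum cut for $(x,y)$ is tight.}
\end{equation}
Note also that a set which splits a mixed set splits some upward pair in it. Hence there are tight cuts for upward pairs in $U$. Among them, choose a cut $X_0$ and a side $K$ of $X_0$ so that $|K|$ is as small as possible.

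We claim that no tight set splits an upward pair $(x,y)$ in $K$. Otherwise, by \eqref{tight}, there is a tight cut $X$ from $x$ to $y$. Suppose that $K=U\cap X_0$. If $U\subseteq X\cup X_0$, then the side $U\setminus X$ is contained in $K\setminus\{x\}$. If not, both $X\cap X_0$ and $X\cup X_0$ split $U$, so both are tight by \eqref{submodular}. Then $X\cap X_0$ is a tight cut from $x$ to $y$ with a side contained in $K\setminus\{y\}$. Suppose instead that $K=U\setminus X_0$. If $U\cap X\cap X_0=\varnothing$, then the side $U\cap X$ is contained in $K\setminus\{y\}$. If not, $X\cap X_0$ and $X\cup X_0$ are again both tight, and $X\cup X_0$ is a cut from $x$ to $y$ with a side contained in $K\setminus\{x\}$. All four cases contradict the choice of $K$.

We next show that every pair in one side of $X_0$ has a minimum cut which does not split the other side. Let $X$ be a minimum cut for the pair, and suppose that it splits the other side. If the pair is in $U\cap X_0$, then $X\cup X_0$ splits $U$, so $c(X\cup X_0)\ge c(X_0)$. By \eqref{submodular}, $X\cap X_0$ is then the required minimum cut. If the pair is in $U\setminus X_0$, then $X\cap X_0$ splits $U$ and, in the same way, $X\cup X_0$ is the required minimum cut.

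We take the sides of $X_0$ as $U_1$ and $U_2$. If $K$ is not mixed, set $U_2=K$. As $X_0$ is a cut for an upward pair, $U\cap X_0$ meets $W^c$ and $U\setminus X_0$ meets $W$, so (B) holds with $X=X_0$. If $K$ is mixed, set $U_1=K$. By the claim, no tight set splits $U_1$. Then (A) follows from the previous paragraph for the upward pairs in $U_2$, and from \eqref{tight} for those with one vertex in each side.
\end{proof}

\begin{proposition}\label{existence}
Let $N\in\mathcal{N}$, let $U$ be regular in $N$ and let $\rho\in V$. Then there is a $U$-certificate in $N$ rooted at $\rho$ and correct on $U$.
\end{proposition}

\begin{proof}
We use induction on $|U|$, for all networks and all roots at once. If $U$ is not mixed, Example \ref{elementary}\,(a) suffices. Let then $U$ be mixed. We first derive the following fact from the inductive hypothesis.
\begin{itemize}
\item[$(*)$] Let $U'\subsetneq U$ and $K\subseteq U$, and assume that every upward pair in $U'$ has a minimum cut which does not split $K$. Then, for every $\rho\in V$, there is a $U$-certificate in $N$ rooted at $\rho$ which is correct on $U'$ and respects $K$.
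\end{itemize}
Let $N'=(V,A,c')$ be obtained by adding $1$ to the capacity of every arc with both ends in $K$. Then $c'(X)\ge c(X)$, with equality if and only if $X$ does not split $K$. Hence, for every upward pair $(x,y)$ in $U'$, the minimum cuts in $N'$ are exactly the minimum cuts in $N$ which do not split $K$, and
\[
\varphi^{N'}_{xy}=\varphi^N_{xy}\le\varphi^N_{yx}\le\varphi^{N'}_{yx}.
\]
So $U'$ is regular in $N'$, and there is a $U'$-certificate in $N'$ rooted at $\rho$ and correct on $U'$. Its cuts $X_p$ are minimum cuts in $N$ and do not split $K$. If $X'\subseteq X_p$, $X'\cap U=X_p\cap U$ and $c(X')=c(X_p)$, then $X'$ does not split $K$ either. Thus $c'(X')=c'(X_p)$ and, as $X_p$ is a $U'$-cut in $N'$, we get $X'=X_p$. Therefore every $X_p$ is a $U$-cut in $N$, and $(*)$ is proved.

Take now $U_1$ and $U_2$ from Lemma \ref{partition}. It is enough to verify the assumptions of Lemma \ref{combine}. Assumption (a) is $(*)$ with $U'=U_1$ and $K=U_2$. To obtain (b), fix $\tau\in\{0,1\}$. In case (A), choose $u\in U_1$ with $\chi(u)=\tau$ and apply $(*)$ with $U'=U_2\cup\{u\}$ and $K=U_1$. Here $U'\ne U$, because $|U_1|\ge2$. In case (B), $\chi$ is constant on $U_2$. If its value is $\tau$, use Example \ref{elementary}\,(a). Otherwise, replace $X$ by a $U$-cut with the same capacity and the same intersection with $U$, and use Example \ref{elementary}\,(b).
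\end{proof}

\section{Properties of the flow network method}\label{properties}

We can now prove the main result. Its first assertion is Theorem 3 of Bubboloni and Gori (2018), which we only quote.

\begin{theorem}\label{main}
Let $N\in\mathcal{N}$. Then $\mathfrak{F}(N)\in\mathbf{T}$ and, for every $k\in\{1,\dots,n-1\}$ and every $W\in\mathfrak{F}_k(N)$,
\[
\delta(W)=c(W)-c(W^c)\ \ge\ \min\{\varphi_{xy}-\varphi_{yx}:x\in W,\ y\in W^c\}\ \ge\ 0.
\]
\end{theorem}

\begin{proof}
Apply Section \ref{certificates} to $W$. As $V$ is regular, Proposition \ref{existence} gives a $V$-certificate with $h(F(v))=\chi(v)$ for all $v\in V$. Since $\chi$ is not constant, $P\ne\varnothing$. For $p\in P$, define
\[
Z_p=\{v\in V:p\in G(F(v))\}.
\]
By (C3), $Z_p$ is a cut from $y_p$ to $x_p$. Using (C2), Lemma \ref{lipschitz} and (C1), we get
\begin{align*}
\sum_{p\in P}\varphi_{y_px_p}\le\sum_{p\in P}c(Z_p)
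&\le\sum_{(u,v)\in A}c(u,v)\,|G(F(u))\setminus G(F(v))|\\
&\le\sum_{(u,v)\in A}c(u,v)\big(|F(u)\setminus F(v)|-\chi(u)+\chi(v)\big)\\
&=\sum_{p\in P}c(X_p)-\delta(W^c)=\sum_{p\in P}\varphi_{x_py_p}+\delta(W).
\end{align*}
Thus $\delta(W)\ge\sum_{p\in P}(\varphi_{y_px_p}-\varphi_{x_py_p})$. Since $y_p\in W$ and $x_p\in W^c$, each term of this nonempty sum is at least the minimum in the statement. That minimum is nonnegative because $W$ is a maximum set.
\end{proof}

The proof does not use the integrality of the capacities, so the inequality also holds for nonnegative real capacities. Applying it to both $W$ and $W^c$, we obtain a local form of the flow symmetry theorem of Lov\'asz (1973).

\begin{corollary}\label{local}
Let $N\in\mathcal{N}$ and $W\subseteq V$. If $\varphi_{xy}=\varphi_{yx}$ for all $x\in W$ and $y\in W^c$, then $c(W)=c(W^c)$.
\end{corollary}

Let us call $d:V\to\mathbb{Z}$ {\it compatible} with $R\in\mathbf{T}$ if $d(V)=0$ and $d(W)\ge0$ for every maximum set $W$ for $R$. By Theorem \ref{main}, $\delta^N$ is compatible with $\mathfrak{F}(N)$. The next lemma gives that fact a concrete meaning.

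\begin{lemma}\label{hall}
Let $d$ be compatible with $R\in\mathbf{T}$. Then there is $N^*=(V,A,c^*)\in\mathcal{N}$ with $\delta^{N^*}=d$ such that $c^*(x,y)>0$ implies $x\succ_R y$ and $d(x)>0>d(y)$.
\end{lemma}

\begin{proof}
Form a bipartite graph having, on one side, $d(x)$ copies of each $x$ with $d(x)>0$ and, on the other, $-d(y)$ copies of each $y$ with $d(y)<0$. Join a copy of $x$ to a copy of $y$ when $x\succ_R y$. The two sides have the same size. Let $Y$ be a set of vertices on which $d$ is negative, and let
\[
W=Y\cup\{x\in V:x\succ_R y\mbox{ for some }y\in Y\}.
\]
By quasi-transitivity and completeness, $W$ is a maximum set. The copies of the vertices of $Y$ have $\sum_{x\in W}\max\{d(x),0\}$ neighbours, and that number is at least $-d(Y)$ because $d(W)\ge0$. By the theorem of Hall (1935), there is a perfect matching. Let $c^*(x,y)$ be the number of its edges which join a copy of $x$ on the first side to a copy of $y$ on the second.
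\end{proof}

Theorem \ref{main} and Lemma \ref{hall} immediately give the following result.

\begin{theorem}\label{model}
Let $N\in\mathcal{N}$. Then there is a network $N^*=(V,A,c^*)$ with the same net outdegrees as $N$ such that $c^*(x,y)>0$ implies $x\succ_N y$ and $\delta(x)>0>\delta(y)$.
\end{theorem}

One might expect to obtain $N^*$ by cancelling cycles of $N$. The next example shows that this is not always possible.

\begin{example}{\rm
Let $V=\{\textsc{a},\textsc{b},\textsc{c},\textsc{d},\textsc{e}\}$. Give capacity $1$ to the arcs of the paths $\textsc{acb}$, $\textsc{adb}$ and $\textsc{bea}$, and capacity $0$ to the other arcs. Then $\varphi_{\textsc{ab}}=2$ and all the other maximum flow values are $1$, so the only strict comparison is $\textsc{a}\succ_N\textsc{b}$. The network $N^*$ consists of one win of $\textsc{a}$ over $\textsc{b}$, although those teams never met.}
\end{example}

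We end the section with a consequence for the flow network rule, which selects the linear orders contained in $\mathfrak{F}(N)$. If each match is weighted by the distance between its two teams in such a ranking, then the upsets never outweigh the other results.

\begin{corollary}\label{rule}
Let $N\in\mathcal{N}$, let $L\subseteq\mathfrak{F}(N)$ be a linear order and let $\pi(x)$ be the position of $x$ in $L$, the best position being $1$. Then
\[
\sum_{(x,y)\in A}c(x,y)\big(\pi(y)-\pi(x)\big)\ge0,
\]
with equality if and only if $\delta(x)=0$ for all $x\in V$.
\end{corollary}

\begin{proof}
The sets $W_k=\{x\in V:\pi(x)\le k\}$ are maximum sets for $\mathfrak{F}(N)$, and the sum equals $\sum_{k=1}^{n-1}\delta(W_k)$. By Theorem \ref{main}, every term is nonnegative. All of them vanish exactly when $\delta$ does.
\end{proof}

\section{Relations and net outdegrees}\label{converse}

We now show that Theorem \ref{main} has a converse. The first result refines Proposition 6 of Bubboloni and Gori (2018), whose network $N_R$ we reuse.

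\begin{theorem}\label{cone}
Let $R\in\mathbf{T}$ and $d:V\to\mathbb{Z}$. Then the following conditions are equivalent:
\begin{itemize}
\item[(i)] $d$ is compatible with $R$;
\item[(ii)] there is $N\in\mathcal{N}$ such that $\delta^N=d$ and $R\subseteq\mathfrak{F}(N)$;
\item[(iii)] there is a sequence of networks $(N_m)_{m\ge1}$ such that $\mathfrak{F}(N_m)=R$ for all $m$ and $\delta^{N_m}/m\to d$.
\end{itemize}
In particular, a homogeneous linear inequality holds for the net outdegrees of all the networks with flow relation $R$ if and only if it holds for all the functions compatible with $R$.
\end{theorem}

\begin{proof}
If $R\subseteq\mathfrak{F}(N)$, then every maximum set for $R$ is a maximum set for $\mathfrak{F}(N)$. Hence Theorem \ref{main} shows that (ii) implies (i). Passing to the limit, it also shows that (iii) implies (i).

Assume (i) and take $N^*$ from Lemma \ref{hall}. Since $\succ_R$ is transitive, a path from $y$ to $x$ in $N^*$ forces $y\succ_R x$. Thus, for distinct $x$ and $y$, $x\succeq_R y$ implies $\varphi^{N^*}_{yx}=0$, and (ii) holds with $N=N^*$.

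Let next $N_R$ have capacity $1$ on the arcs $(x,y)$ with $x\succ_R y$ and $0$ on the others. Let $N_m=mN^*+N_R$, the operations being performed on the capacities. Then $\varphi^{N_m}_{xy}>0$ if and only if $x\succ_R y$, so that $\mathfrak{F}(N_m)=R$ by the completeness of $R$. As $\delta^{N_m}=md+\delta^{N_R}$, we get (iii). The last assertion follows from Theorem \ref{main} and (iii).
\end{proof}

For transitive relations no limit is needed. Here we also use the first inequality of Theorem \ref{main}.

\begin{theorem}\label{orders}
Let $R\in\mathbf{O}$ have the indifference classes $V_1,\dots,V_m$, listed from the best to the worst, and let $d:V\to\mathbb{Z}$. There is $N\in\mathcal{N}$ with $\mathfrak{F}(N)=R$ and $\delta^N=d$ if and only if $d$ is compatible with $R$ and $d(V_1\cup\dots\cup V_j)>0$ for all $j\in\{1,\dots,m-1\}$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{main}, because the minimum appearing there is positive for $W=V_1\cup\dots\cup V_j$.

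For sufficiency, let $t_j=d(V_1\cup\dots\cup V_j)$, so that $t_0=t_m=0$. For every $j\in\{1,\dots,m\}$, the set $V_1\cup\dots\cup V_{j-1}\cup\{v\in V_j:d(v)<0\}$ is a maximum set for $R$. Therefore
\[
\sum_{v\in V_j}\max\{0,-d(v)\}\le t_{j-1},
\]
and we can choose integers $a(v)\ge\max\{0,-d(v)\}$ with $a(V_j)=t_{j-1}$. The function $b=a+d$ is nonnegative and $b(V_j)=t_j$. For $j<m$, since $b(V_j)=a(V_{j+1})$, there is a nonnegative integer matrix indexed by $V_j\times V_{j+1}$ whose row sums are given by $b$ and whose column sums are given by $a$. Take its entries as the capacities of the arcs from $V_j$ to $V_{j+1}$. Give capacity $1$ to every arc inside a class and $0$ to the remaining arcs.

The resulting network $N$ has $\delta^N=b-a=d$. A path between two vertices of $V_j$ cannot leave $V_j$, so both maximum flow values between them equal $|V_j|-1$. Since $t_1,\dots,t_{m-1}$ are positive, there is a path from any vertex to any vertex of a worse class, and there is none in the opposite direction. Hence $\mathfrak{F}(N)=R$.
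\end{proof}

In particular, the net outdegrees which can occur together with a linear flow relation, read from the best team to the worst, are exactly the integer sequences with sum zero and positive proper partial sums. For a nontransitive $R$, Theorem \ref{cone} describes the attainable net outdegrees only up to scaling and limits, and we leave their exact description open.

\section{The Schulze network method}\label{schulze-sec}

Bubboloni and Gori (2018), building on Schulze (2011), derive quasi-transitivity from the Gomory-Hu condition $\varphi_{xz}\ge\min\{\varphi_{xy},\varphi_{yz}\}$. That condition still holds if $\varphi_{xy}$ is replaced by the largest bottleneck capacity of a path from $x$ to $y$, which defines the Schulze network method. The inequality of Theorem \ref{main} does not survive the replacement.

Indeed, consider the competition in Section 10 of their paper, where $\textsc{a}$ has one win and one loss against each of $\textsc{b}$ and $\textsc{c}$, and $\textsc{c}$ beats $\textsc{b}$ once. All the largest bottleneck capacities equal $1$, so the Schulze network method ties the three teams. Then $\{\textsc{b}\}$ is a maximum set, although $\delta(\textsc{b})=-1$. Thus, while both methods are complete and quasi-transitive, only the flow network method guarantees that the selected teams did not lose to the excluded ones on aggregate.

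\vspace{10mm}
\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Belkin, A.R., Gvozdik, A.A., 1989. The flow model for ranking objects. Problems of Cybernetics, Decision Making and Analysis of Expert Information, Moscow, 109-117 (in Russian; cited after Bubboloni and Gori, 2018).
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2018. The flow network method. Social Choice and Welfare 51, 621-656. Numbering as in arXiv:1606.03898.
\vspace{2mm}

\noindent Bubboloni, D., Moretti, S., 2026. Comparison games and ranking of players. arXiv:2606.31955.
\vspace{2mm}

\noindent Deza, M.M., Laurent, M., 1997. {\it Geometry of Cuts and Metrics}. Springer.
\vspace{2mm}

\noindent Doignon, J.-P., Falmagne, J.-C., 1997. Well-graded families of relations. Discrete Mathematics 173, 35-44.
\vspace{2mm}

\noindent Frank, A., 1982. A note on $k$-strongly connected orientations of an undirected graph. Discrete Mathematics 39, 103-104.
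\vspace{2mm}

\noindent Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of the Society for Industrial and Applied Mathematics 9, 551-570.
\vspace{2mm}

\noindent Gvozdik, A.A., 1987. Flow interpretation of the tournament model for ranking. Abstracts of the VI-th Moscow Conference of Young Scientists on Cybernetics and Computing, p.~56 (in Russian; cited after Bubboloni and Gori, 2018).
\vspace{2mm}

\noindent Hall, P., 1935. On representatives of subsets. Journal of the London Mathematical Society 10, 26-30.
\vspace{2mm}

\noindent Hartmann, M., Schneider, M.H., 1993. Flow symmetry and algebraic flows. ZOR - Methods and Models of Operations Research 38, 261-267.
\vspace{2mm}

\noindent Lov\'asz, L., 1973. Connectivity in digraphs. Journal of Combinatorial Theory (B) 15, 174-177.
\vspace{2mm}

\noindent Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267-303.

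\end{document}
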